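# Game of Coding With an Unknown, Far-Sighted Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game of coding, a data collector (DC) uses a threshold test to accept or reject the reports of an honest node and a rational adversary. Existing schemes for an adversary of unknown utility assume that it is myopic. We study an adversary that knows the DC's learning algorithm and plans against it, with an unknown discount factor $\gamma\in[0,1]$. We work in the two-node game with accept/reject feedback, in the large-range limit used in earlier work.

Let $\rho_0$ and $\rho_1$ be the normalized asymptotic regret per round against $\gamma<1$ and $\gamma=1$, relative to a DC that knows the adversary. We prove that $(\rho_0,\rho_1)$ is achievable if and only if
$$\rho_1\ge\max_{s\le u\le1}\Big\{(\sqrt u-\sqrt{\rho_0})_+^2+u\ln\tfrac1u\Big\},$$
where $s\in[0,1]$ is an explicit constant of the system. Necessity holds for every continuous monotone DC utility. Sufficiency also needs either two or more tasks per round, or a convexity condition. The minimax regret then has a closed form between $1/4$ and $1/e$. Any scheme with vanishing regret against myopic adversaries is, in the worst case, no better than not learning at all. For convex Lipschitz utilities, we also give a simple scheme that comes within $1/e$ of the best one-round value on a grid of thresholds, up to an explicit finite-time error that does not depend on the adversary.

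## I. Introduction

Error-correcting codes recover data when honest nodes outnumber adversarial ones by a margin. Decentralized platforms cannot certify such a margin. They do, however, reward accepted reports, so an adversary has a reason to keep the system running. The game of coding [1] builds on this incentive. The DC commits to an acceptance threshold, and the adversary chooses its noise. Both prefer a high probability of acceptance, while they have opposite interests in the mean squared error (MSE). The framework has been extended to many nodes [4] and to vector-valued data [5].

The best threshold depends on the adversary's utility, which the DC rarely knows. Akbarinodehi, Moradi and Maddah-Ali [2] observed that the DC can learn this threshold anyway. A best response lies on a known curve, so the acceptance rate reveals the MSE. They later obtained sublinear cumulative regret [3].

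Both works assume a *myopic* adversary, which ignores the effect of its reports on future thresholds. Yet the DC is typically a public smart contract. An adversary can read the learning rule, cause rejections at strict thresholds, and so teach the DC to adopt a lenient one. This raises the question of what the DC can guarantee when the adversary plans ahead.

Related work falls into two groups. In the first, the follower discounts the future, and delayed updates make manipulation unprofitable [6], [7]. These bounds become trivial as $\gamma\to1$, and linear regret is unavoidable in undiscounted pricing [6]. In the second, the follower is fully patient. For selling a good, the minimax regret is $1/e$ [8], and repetition does not lower it [9]. For matrix games, [10] computes near-optimal policies against a finite list of opponent types, and [11] exhibits barriers to learning. Auctions that must serve both myopic and far-sighted buyers, with a known value distribution, are studied in [12]. These results do not settle the game of coding. Here there are no payments to adjust, the DC never observes its own payoff, and the adversary's utility is an arbitrary increasing function.

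In this paper, we determine the trade-off between the regret against discounting adversaries and the regret against fully patient ones. The characterization is exact when a round contains at least two tasks or the DC's utility is convex along the known curves. Our approach uses these curves to *certify* the DC's payoff under any behavior of the adversary. Certified payoff then acts as a payment: the DC can demand a level of utility, and return to its strictest threshold when the demand is not met. The optimal scheme mixes learning with random demands. The converse constructs adversaries against which nothing does better.

We borrow delayed updates from [6], [7], statistical review of an agent from [13], the price density $1/p$ from [8], and the envelope argument from [14].

Section II formulates the problem, and Section III collects preliminaries. Section IV states the results, and Section V proves them.

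**Notation:** We write $x_+=\max\{x,0\}$, $0^0=1$ and $0\ln(1/0)=0$. Limits and $o(\cdot)$ refer to $T\to\infty$.

## II. Problem Formulation

In one *task*, the DC wants to estimate $\mathbf u$, uniform on $[-M,M]$. The honest node reports $\mathbf u+\mathbf n_h$. The noise $\mathbf n_h$ has a known symmetric density $f$ on $[-\Delta,\Delta]$, and its distribution function is strictly increasing there. The adversary reports $\mathbf u+\mathbf n_a$, with independent noise whose distribution it chooses. The DC accepts if the reports differ by at most $\eta\Delta$, where $\eta\in[a,b]$ and $2\le a<b$.

A *round* consists of $k\ge1$ independent tasks with the same threshold and the same noise distribution. The model of [2] has $k=1$. The DC's feedback is the vector $X\in\{0,1\}^k$ of acceptance indicators.

Let $c_\eta(\alpha)$ be the largest MSE, conditional on acceptance, that the adversary can cause with acceptance probability at least $\alpha$. Utilities are continuous functions of the pair $(m,\alpha)$ of MSE and acceptance probability, on $[c_a(1),c_b(0)]\times[0,1]$.

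- The DC's utility $Q_{\mathsf{DC}}$ is nonincreasing in $m$ and nondecreasing in $\alpha$.
- The adversary's utility $Q$ is strictly increasing in both arguments.

The feedback depends on the noise only through $\alpha$. Hence even a far-sighted adversary plays on the *curve* $m=c_\eta(\alpha)$, and its action is a number $\alpha\in[0,1]$. The payoffs in a round are
$$F_\eta(\alpha)=Q_{\mathsf{DC}}(c_\eta(\alpha),\alpha),\qquad q_\eta(\alpha)=Q(c_\eta(\alpha),\alpha).$$

The DC commits publicly to a *policy* of horizon $T$. This is a finite tree with $T$ decision nodes on each path. A decision node announces a threshold and branches on $X$. A chance node makes a public random choice.

An *adversary* is a pair $(Q,\gamma)$ with $\gamma\in[0,1]$. At each decision node, a *best response* maximizes the expected sum of the remaining payoffs, with weight $\gamma^i$ on the payoff $i$ rounds ahead. Let $J(\pi;Q,\gamma)$ be the DC's expected average payoff under policy $\pi$, minimized over best responses. For $\gamma=0$ we follow [2], [3] in breaking ties against the DC within the round: the best response is the smallest optimal $\alpha$.

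A DC that knows the adversary can obtain
$$\mathsf{OPT}(Q,\gamma)=\sup_\pi J(\pi;Q,\gamma),$$
where $\pi$ ranges over policies of all horizons.

**Definition 1.** A pair $(\rho_0,\rho_1)\in[0,\infty)^2$ is *achievable* if, for every $\lambda>0$, there are policies $\pi_T$ of horizon $T$ such that every adversary $(Q,\gamma)$ satisfies
$$\liminf J(\pi_T;Q,\gamma)\ge \mathsf{OPT}(Q,\gamma)-\lambda-\begin{cases}\rho_0,&\gamma<1,\\ \rho_1,&\gamma=1.\end{cases}$$

## III. Preliminaries

Define $t(\alpha)\in[-\Delta,\Delta]$ by $\Pr(\mathbf n_h\ge t(\alpha))=\alpha$, and let
$$h_\eta(\alpha)=\int_{t(\alpha)}^{\Delta}\big(x+t(\alpha)+\eta\Delta\big)^2f(x)\,dx.$$
Let $h^*_\eta$ be its concave envelope. It is shown in [1] that, in the limit $M\to\infty$,
$$c_\eta(\alpha)=\frac{h_\eta^*(\alpha)}{4\alpha}.\tag{1}$$
As in [2], we work with (1). We extend it to $\alpha=0$ by continuity.

**Lemma 1.** The function $c_\eta(\alpha)$ is continuous on $[a,b]\times[0,1]$, strictly increasing in $\eta$, and strictly decreasing in $\alpha$.

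Our theorems use no other property of the curves.

Let $v(\eta)=\max_\alpha q_\eta(\alpha)$, which is strictly increasing, and let $\alpha(\eta)$ be the smallest maximizer. The benchmark of [2], [3] is
$$\mathsf U^*(Q)=\sup_\eta \mathsf U(\eta),\qquad \mathsf U(\eta)=F_\eta(\alpha(\eta)).$$
One-round policies give $\mathsf{OPT}(Q,\gamma)\ge\mathsf U^*(Q)$, with equality for $\gamma=0$.

The function $F_\eta(\alpha)$ is nondecreasing in $\alpha$ and nonincreasing in $\eta$. If $F_a(0)=F_a(1)$, threshold $a$ is always optimal. We exclude this case and rescale so that $F_a(0)=0$ and $F_a(1)=1$. Then
$$F_\eta\le1,\qquad F_a\ge0,\qquad F_\eta(0)\le0.\tag{2}$$
In particular, a DC that never learns and always uses $a$ has regret at most $1$.

For $c_a(1)\le m\le c_\eta(0)$, define
$$A_\eta(m)=\max\{\alpha:c_\eta(\alpha)\ge m\},\qquad W_\eta(m)=Q_{\mathsf{DC}}(m,A_\eta(m)).$$
Both are continuous and nonincreasing. The point $(m,A_b(m))$ lies on the curve of some threshold. This threshold is $b$ if $m\ge c_b(1)$, and otherwise it solves $c_\eta(1)=m$. The constant in our results is
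$$s=W_b(c_a(0))\in[0,1].$$
It is the best utility the DC can have while conceding the largest error possible at threshold $a$.

## IV. Main Results

Achievability uses the following condition.

**Condition (C).** Either $k\ge2$, or every $F_\eta$ is convex.

For $k\ge 2$ this places no restriction on the DC's utility. For $k=1$ it covers every $Q_{\mathsf{DC}}=\alpha\,\phi(m)$ with $\phi\ge0$ convex and nonincreasing, such as $\alpha/\sqrt m$. Indeed, $\alpha\phi(y/\alpha)$ is jointly convex and nonincreasing in $y$, and $y=h_\eta^*(\alpha)/4$ is concave.

**Theorem 1.** Let
$$\Phi_s(\rho)=\max_{s\le u\le 1}\Big\{(\sqrt u-\sqrt\rho)_+^2+u\ln\tfrac1u\Big\}.$$

1. Every achievable pair satisfies $\rho_1\ge\Phi_s(\rho_0)$. This holds even if the guarantees are required only for $\gamma\in\{0,1\}$.
2. Under (C), Algorithm 1 achieves every pair with $\rho_1\ge\Phi_s(\rho_0)$. Moreover, for every $Q$ and every sequence $\gamma_T\to1$, its policies satisfy
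$$\liminf J(\pi_T;Q,\gamma_T)\ge\mathsf{OPT}(Q,1)-\max\{\rho_0,\rho_1\}-\lambda.$$

**Corollary 1.** Under (C), the minimax regret, meaning the least $\rho$ for which $(\rho,\rho)$ is achievable, equals
$$\kappa\big(\max\{s,1/e\}\big)\in\Big[\frac14,\frac1e\Big],\qquad\text{where }\kappa(u)=\frac{u(1-\ln u)^2}{4}.$$

For example, take uniform noise, $\Delta=1$, $a=2$ and $b\ge5$. Then $c_a(1)=1/3$ and $c_a(0)=4<c_b(1)$. For the utility $\alpha/\sqrt m$ we get $s=12^{-1/2}$, so the minimax regret is exactly $1/e$. For the utility $200\alpha-m$ used in [3], with $k\ge2$, it is about $0.254$.

Since $\Phi_s(0)=1$, vanishing regret against myopic adversaries forces regret $1$ against patient ones. The next theorem shows that this happens even with the weaker benchmark $\mathsf U^*$. It does not need (C).

**Theorem 2.** Let $0\le\rho_0<1$, and suppose $\liminf J(\pi_T;Q,0)\ge\mathsf U^*(Q)-\rho_0$ for every $Q$. Then for every $\epsilon>0$ there is a $Q$ with $\mathsf U(a)\ge1-\epsilon$ and
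$$\limsup J(\pi_T;Q,1)\le1-(1-\sqrt{\rho_0})^2+\epsilon.$$

For $\rho_0=0$, the learner earns at most $\epsilon$ against an adversary for which the fixed threshold $a$ earns $1-\epsilon$.

To describe the optimal scheme, write $\mathbb E_\alpha$ for expectation over $X$ when the acceptance probability is $\alpha$.

**Definition 2.** A *score* for threshold $\eta$ is a function $\psi:\{0,1\}^k\to\mathbb R$ such that $\mathbb E_\alpha\psi\le F_\eta(\alpha)$ for all $\alpha$. A *plan* is a policy with a score at each decision node. It is *rational* if its thresholds, chance probabilities and score values are rational.

The DC observes the realized scores. Whatever the adversary does, their expected total is at most the DC's expected total payoff. Fix an enumeration of the rational plans.

---

**Algorithm 1: Trials and audits**

**Inputs:** $T,\rho_0,\rho_1,\lambda$.

Set $L=\lceil T^{1/4}\rceil$, $D=\lceil T^{1/2}\rceil$ and $K=\lceil\ln T\rceil$. Among the first $K$ rational plans, let $\mathcal S$ contain those whose horizon and absolute score values are at most $K$. Divide time into blocks of $L$ rounds. Use threshold $a$ in every round not assigned below, and throughout if $\mathcal S$ is empty. In each full block $j$:

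1. Give each $\sigma\in\mathcal S$ an *index*: the minimum of $1$ and the results $Z_i$ of its trials in blocks $i<j-D$. Let $\sigma_j$ have the largest index, $z_j$.
2. Set $y_j=(z_j-\rho_0)_+$ and $x_j=y_j/z_j$, with $x_j=0$ if $y_j=0$. Set $w_j=\max\{s,y_j+\rho_1\}$.
3. If $w_j>1$, let $\nu_j=0$. Otherwise let the measure $\nu_j$ have an atom of mass $1-(y_j+\rho_1)/w_j$ at $w_j$, and density $1/P$ on $(w_j,1]$.
4. Perform at most one of the following two procedures.
   - With probability $x_j$, run a **trial**. Repeat $\sigma_j$ as many whole times as fit in the block. The result $Z_j$ is the total score divided by $L$.
   - With probability $\nu_j(dP)$, run an **audit** at level $p$, the largest multiple of $\lambda$ strictly below $P$. Skip it if $p=0$. Take the plans of $\mathcal S$ in order. Repeat each until, at the end of a run, its cumulative sum of $(\text{score}-p)$ is below $-\sqrt L$. Stop when the block ends or the plans are exhausted.

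---

Algorithm 1 identifies the fundamental limit, but we prove no convergence rate for it. Algorithm 2 is a simple alternative with a finite-time guarantee. It draws one target level, starts from the most lenient threshold, and tightens whenever the target is missed. Rejections therefore never lead to more lenient thresholds. Its counter is a CUSUM statistic [16].

---

**Algorithm 2: Descending thresholds**

**Inputs:** $T,\lambda,\ell$ and thresholds $\eta_1>\dots>\eta_n$.

1. Draw $P$ with density $1/P$ on $[1/e,1]$. Set $p=\lambda(\lfloor P/\lambda\rfloor-1)$ and $B=\ell\ln T/(4\lambda)$.
2. Discard thresholds with $F_\eta(1)<p$. For the others, let $\beta_\eta=\min\{\alpha:F_\eta(\alpha)\ge p\}$.
3. Take the remaining thresholds in decreasing order, starting each with $S=0$. After each round set $S\leftarrow\min\{0,S+\bar X-\beta_\eta\}$, where $\bar X$ is the fraction of accepted tasks. Move on when $S<-B$.
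4. When no threshold remains, use $a$.

---

**Theorem 3.** Suppose every $F_\eta$ is convex and $\ell$-Lipschitz, and let $0<\lambda\le1/6$. For every $T$, $Q$ and $\gamma\in[0,1]$, Algorithm 2 satisfies
$$J\ge\max_i\mathsf U(\eta_i)-\frac1e-2\lambda-\frac{1+n\ell(B+1)}{T}.$$

If $\mathsf U$ is piecewise Lipschitz, as assumed in [2], a grid of $O(1/\lambda)$ thresholds approximates $\mathsf U^*$ within $\lambda$ [2, Lemma 1]. The regret relative to $\mathsf U^*$ is then at most $1/e+O(\lambda)$ after $O(\lambda^{-3}\log(1/\lambda))$ rounds.

**Remark 1.** Three questions remain open. For $k=1$ and nonconvex $F_\eta$, we prove only the converse. With $\mathsf U^*$ as the benchmark for every $\gamma$, our results under (C) place the minimax regret between $1/4$ and the value in Corollary 1, but do not determine it in general. Finally, we do not treat policies that learn from the reported values themselves.

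## V. Proof of Main Results

### A. Proof of Lemma 1

Put $w=(\eta+2)^2\Delta^2$. The function $h_\eta$ is continuous, $h_\eta(\alpha)<w\alpha$ for $\alpha>0$, and $h_\eta(\alpha)/\alpha\to w$ as $\alpha\to0$. Each value of $h^*_\eta$ is a convex combination of at most two values of $h_\eta$, and $h_\eta^*\ge h_\eta$. So $h_\eta^*$ has the same three properties.

By concavity, $h^*_\eta(\alpha)/\alpha$ is nonincreasing. If it took equal values at $0<\alpha_1<\alpha_2$, then $h_\eta^*$ would be linear on $[0,\alpha_2]$. Its slope would be $w$, a contradiction.

Raising $\eta$ by $d$ within $[a,b]$ raises the square in the integrand by between $d^2\Delta^2$ and $2(b+2)d\Delta^2$. Concave envelopes preserve order and commute with adding a linear function. Hence $4c_\eta(\alpha)$ rises by an amount in the same range. This gives strict monotonicity in $\eta$ and joint continuity. ∎

### B. Plans and audits

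In the next lemma, the adversary may also receive terminal payoffs at the leaves, and all ways of breaking ties are allowed.

**Lemma 2.** Fix the shape of a tree. The minimum over best responses of the DC's expected payoff, or of the expected score, is lower semicontinuous jointly in the thresholds, chance probabilities, score values, terminal payoffs and $\gamma$.

*Proof.* By backward induction, the adversary's objective at each node is continuous in $\alpha$ and these parameters. So a limit of best responses is a best response. Strategies form a compact cube, and both expectations are jointly continuous. Passing to a convergent subsequence of minimizers proves the claim. ∎

**Lemma 3.** Suppose (C) holds or $\beta\in\{0,1\}$. For every $\eta$ and $\epsilon>0$, there is a score with $\mathbb E_\beta\psi\ge F_\eta(\beta)-\epsilon$.

*Proof.* If $F_\eta$ is convex, take an affine minorant within $\epsilon$ of it at $\beta$, and evaluate it at $X_1$. If $k\ge2$, take
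$$\psi=F_\eta(\beta)-\epsilon-C(X_1-\beta)(X_2-\beta).$$
Its mean is $F_\eta(\beta)-\epsilon-C(\alpha-\beta)^2$. By continuity, this lies below $F_\eta$ for large $C$. If $\beta\in\{0,1\}$, use $F_\eta(\beta)-\epsilon-C|X_1-\beta|$ in the same way. ∎

Every plan can be approximated by rational plans of the same shape. First lower its scores slightly, so that the inequalities in Definition 2 are strict. They then survive small changes to all parameters.

**Lemma 4.** Assume (C). For every $(Q,\gamma)$ and $\epsilon>0$, some rational plan has expected average score above $\mathsf{OPT}(Q,\gamma)-\epsilon$ under every best response. If $\gamma>0$, this persists under small changes of $\gamma$ and small terminal payoffs.

*Proof.* For $\gamma=0$, Lemma 2 shows that $\mathsf U$ is lower semicontinuous. Choose a rational $\eta$ with $\mathsf U(\eta)>\mathsf U^*-\epsilon/2$. Apply Lemma 3 at $\beta=\alpha(\eta)$ with tolerance $\epsilon/4$, and round the score down slightly to rational values.

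Now let $\gamma>0$. Choose a policy with $J>\mathsf{OPT}-\epsilon/3$. Repeating it does not change $J$, so we may take its horizon $H$ as large as we wish.

We perturb the policy to remove ties. After each round $t<H$, with probability $\delta$, abandon it and use a single threshold for all remaining rounds. That threshold is $b$ with probability $\theta X_1$ and $a$ otherwise, where $\theta$ is specific to the node. By Lemma 2, $J>\mathsf{OPT}-\epsilon/3$ still holds when $\delta$ and all the $\theta$'s are small. Fix such a $\delta>0$.

At an original node in round $t<H$, the adversary maximizes $G(\alpha)+\theta C\alpha$. Here $G$ is continuous, does not depend on this node's $\theta$, and
$$C=\delta\,(v(b)-v(a))\sum_{i=1}^{H-t}\gamma^i>0.$$
The maximum is convex in $\theta$, and every maximizer $\alpha$ gives a subgradient $C\alpha$. So the maximizer is unique for all but countably many $\theta$. Choosing the $\theta$'s from later rounds to earlier ones makes it unique at all these nodes.

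At each such node, attach the score from Lemma 3 at its maximizer, with tolerance $\epsilon/3$. At all other nodes attach the constant score $F_b(0)$. The expected fraction of rounds spent at those other nodes is at most $1/H+\delta H$. Taking $H$ large and then $\delta$ small, they cost less than $\epsilon/3$. The expected average score therefore exceeds $\mathsf{OPT}-\epsilon$. By Lemma 2, this strict inequality survives rational approximation and the stated perturbations. ∎

Let $\Lambda$ be the convex hull of all pairs $(\mathbb E_\alpha\psi,\,q_\eta(\alpha))$, where $\psi$ is a score for $\eta$. Define
$$\bar{\mathsf U}(Q)=\sup\{x:(x,q)\in\Lambda,\ q\ge v(a)\}\le1.$$
This is the largest score compatible with giving the adversary what it can earn at threshold $a$.

**Lemma 5.** Fix $Q$ and $p\in(0,1]$.

1. Under any play, an audit block at level $p$ gives the DC expected total payoff at least $-o(L)$.
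2. If $p<\bar{\mathsf U}(Q)$ and $\gamma_T^L\to1$, every best response to that block gives the DC at least $(p-o(1))L$. In particular, $\mathsf{OPT}(Q,1)\ge\bar{\mathsf U}(Q)$.
3. Under (C), $\mathsf{OPT}(Q,1)=\bar{\mathsf U}(Q)\ge s$.

*Proof.* Let $N\le L$ be the number of rounds played under the plans, and let $\psi_t$ be the score in round $t$. One run lowers a plan's sum by at most $K(K+1)$. So on every path
$$\sum_{t\le N}(\psi_t-p)\ge-K\big(\sqrt L+K(K+1)\big)=-o(L).\tag{3}$$
The event $\{t\le N\}$ is determined before round $t$. By Definition 2 and (2), the DC's expected total is at least $p\,\mathbb EN-o(L)$. This proves part 1, and reduces part 2 to showing $\mathbb EN/L\to1$.

Let $\varphi(x)=\sup\{q:(x',q)\in\Lambda,\ x'\ge x\}$. This function is concave and nonincreasing, and $p$ is interior to its domain. Hence it is continuous at $p$, and for some $\theta\ge0$,
$$q\le\varphi(p)-\theta(x-p)\quad\text{for all }(x,q)\in\Lambda.$$
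Also $\varphi(p)>v(a)$. To see this, take a point of $\Lambda$ with $x>p$ and $q\ge v(a)$, and mix in a small amount of a point with $q=v(b)$.

By (3), the adversary's expected undiscounted total in the block is at most
$$\varphi(p)\,\mathbb EN+v(a)(L-\mathbb EN)+o(L).\tag{4}$$

We next give a strategy that earns nearly $\varphi(p)L$. Fix $\epsilon>0$. By continuity, $\Lambda$ contains a point with $x>p$ and $q>\varphi(p)-\epsilon$. This point is a finite mixture, whose weights, thresholds and scores we may take rational. We obtain a rational plan $\sigma$ with a fixed sequence of thresholds, and a fixed sequence of actions, that realize these averages. For large $T$, we have $\sigma\in\mathcal S$.

The adversary plays $\alpha=0$ until $\sigma$ is reached. Each score is then at most $F_\eta(0)\le0$, so this takes at most $K(\sqrt L/p+K+1)=o(L)$ rounds. It then repeats the fixed actions. The sum for $\sigma$ is a random walk with bounded steps and positive drift, so it ever falls below $-\sqrt L$ with probability $o(1)$. This strategy earns at least $(\varphi(p)-\epsilon)L-o(L)$.

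Discounting changes all totals by $o(L)$. Comparing with (4), a best response satisfies
$$(\varphi(p)-v(a))\,(1-\mathbb EN/L)\le\epsilon+o(1).$$
Since $\epsilon$ is arbitrary, part 2 follows.

For part 3, the adversary can earn at least $v(a)$ in every round of any policy. So a best response at $\gamma=1$ induces a finite mixture of pairs $(\eta,\alpha)$ with mean adversary payoff at least $v(a)$. Applying Lemma 3 to each pair gives $\bar{\mathsf U}(Q)\ge\mathsf{OPT}(Q,1)$.

Finally, let $m=c_a(\alpha(a))$. The point $(m,A_b(m))$ gives the adversary at least $v(a)$ and the DC $W_b(m)\ge s$. Lemma 3 gives $\bar{\mathsf U}(Q)\ge s$. ∎

### C. Achievability in Theorem 1

We use the following consequence of the AM–GM inequality:
$$\Big(1-\frac{\rho_0}{z}\Big)_+(u-z)\le(\sqrt u-\sqrt{\rho_0})_+^2\qquad(u,z>0).\tag{5}$$
For $u>\rho_0$, the bound is approached as $z\to\sqrt{u\rho_0}$.

*The algorithm is well defined.* We drop the index $j$. We have $w>0$, because $\Phi_s(\rho_0)>0$ when $s<1$. If $w>1$, the only probability is $x\le1$. Otherwise, since $y=xz$, the probabilities in step 4 sum to
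$$1+\frac{x(w-z)+w\ln(1/w)-\rho_1}{w}.$$
This is at most $1$ by (5) and $\rho_1\ge\Phi_s(\rho_0)$.

The choice of $\nu$ also gives
$$y+\int_{P\le u}P\,\nu(dP)\ge u-\rho_1\qquad\text{for all }u\in[s,1].\tag{6}$$
For $u\ge w$ this is an equality. For $s\le u<w$, we have $u<y+\rho_1$.

*Trials pay what their indices promise.* Fix a plan and a residue class of blocks modulo $D+1$. Between consecutive trials of that plan in that class, its index falls by at least $(z_j-Z_j)_+$, where $j$ is the earlier trial. Indices are at most $1$, and results are at least $-K$. Telescoping and summing over plans and classes gives, on every path,
$$\sum_{\text{trials }j}(z_j-Z_j)_+\le K(D+1)(K+1)=o(T/L).$$
So under any play, the expected payoff from trial blocks is at least
$$L\sum_j\mathbb E[x_jz_j]-o(T)=L\sum_j\mathbb E y_j-o(T).\tag{7}$$
Only finitely many audit levels occur. By Lemma 5 and (2), the other blocks contribute at least $-o(T)$.

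*Case 1: $\gamma_T\to\gamma>0$ with $1-\gamma_T\ge T^{-1/2}$ for large $T$, or $\gamma_T\equiv\gamma=0$.* Fix $\epsilon>0$ and let $\sigma$ be the plan from Lemma 4. It belongs to $\mathcal S$ for large $T$.

Consider one run of $\sigma$ in a trial. Its outcomes do not affect the policy for the $DL$ rounds after it ends. The adversary's continuation values at its leaves therefore differ by at most $2T\gamma_T^{DL}\max|Q|\to0$. After subtracting a constant, they are small terminal payoffs. By Lemma 4, for large $T$ every such run has conditional expected average score above $\mathsf{OPT}(Q,\gamma)-\epsilon$.

By the Azuma–Hoeffding inequality [15], a trial of $\sigma$ has result below $\mathsf{OPT}-2\epsilon$ with probability $e^{-\Omega(L)}$. So with probability $1-o(1)$, all $j$ satisfy $z_j\ge\mathsf{OPT}-2\epsilon$. Since $y_j=(z_j-\rho_0)_+$ and $\epsilon$ is arbitrary, (7) gives
$$\liminf J\ge\mathsf{OPT}(Q,\gamma)-\rho_0.$$

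*Case 2: $1-\gamma_T<T^{-1/2}$.* Here $\gamma_T^L\to1$. The outcomes of an audit block are never used after it ends, so the adversary best-responds to that block alone.

Put $u=\mathsf{OPT}(Q,1)=\bar{\mathsf U}(Q)\in[s,1]$. If $P\le u$, then $P-\lambda\le p<u$. By Lemma 5, or by (2) if $p=0$, the block pays at least $(P-\lambda-o(1))L$. Adding (7) and using (6) gives
$$\liminf J\ge u-\rho_1-\lambda.$$

Case 1 covers every fixed $\gamma<1$, and Case 2 covers $\gamma=1$. A sequence $\gamma_T\to1$ splits into subsequences of the two kinds. ∎

### D. The converse in Theorem 1, and Theorem 2

We first build a myopic adversary that a patient one will imitate. Fix $z\in(0,1)$. Choose $m_z$ with $W_b(m_z)=z$, and put $\alpha_z=A_b(m_z)$. The point $(m_z,\alpha_z)$ lies on the curve of some threshold $\eta_z>a$, so $m_z>c_a(\alpha_z)$.

For $\delta>0$, define the nondecreasing function
$$G(m,\alpha)=\min\Big\{1,\ \Big(1-\frac{m_z-m}{\delta}\Big)_+,\ \Big(1-\frac{\alpha_z-\alpha}{\delta}\Big)_+\Big\}.$$
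Call a point *high* if $G>0$, that is, if $m>m_z-\delta$ and $\alpha>\alpha_z-\delta$.

**Lemma 6.** Fix $\epsilon>0$, and suppose $\liminf J(\pi_T;Q,0)\ge\mathsf U^*(Q)-\rho_0-\epsilon$ for all $Q$. For all small $\delta$, there is a strategy against $\pi_T$ such that:

- every point it plays is high or has $m\ge c_a(0)-\delta$;
- its expected fraction $\xi_T$ of high rounds satisfies $\liminf \xi_T\ge1-(\rho_0+3\epsilon)/z$.

*Proof.* Use the myopic strategy of $Q^-=G+\tau(m+\tau\alpha)$, where $0<\tau\le\delta$ is small given $\delta$.

Suppose its response to $\eta$ is not high. Comparing with $\alpha=0$ gives $c_\eta(\alpha)\ge c_\eta(0)-\tau$, which proves the first claim. By Lemma 1 and compactness, this inequality forces $\alpha\to0$ uniformly in $\eta$ as $\tau\to0$. So by (2) the DC earns at most $\epsilon$ in such a round. In a high round it earns at most $W_b(m)\le z+\epsilon$, for small $\delta$. Hence $J(\pi_T;Q^-,0)\le \xi_Tz+\epsilon$.

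At threshold $\eta_z$, a point with $G=1$ is available, so the response is high for small $\tau$. Then $\alpha>\alpha_z-\delta$, and $\mathsf U^*(Q^-)\ge z-\epsilon$ for small $\delta$. The hypothesis now gives the second claim. ∎

*Proof of Theorem 1, part 1.* Fix $u_0\in[s,1]$ with $u_0>0$. Fix $z\in(0,u_0)$ and $\epsilon\in(0,u_0)$. Let $\pi_T$ satisfy Definition 1 for $\gamma\in\{0,1\}$, with $\lambda=\epsilon$.

*Step 1: a family of patient adversaries.* Extend $W_a$ continuously by zero for $m>c_a(0)$. For small $\delta_1>0$, define
$$R_0(m)=\max\{W_a(m),\,W_b(m)-s\},\qquad \chi(m,\alpha)=\min\Big\{1,\frac{(m-c_a(\alpha))_+}{\delta_1}\Big\},$$
$$R=\chi W_b+(1-\chi)R_0,\qquad Q_u=u\chi-R+\epsilon g\qquad(u_0\le u\le1).$$
Here $g$ is any continuous, strictly increasing function of $(m,\alpha)$ with values in $[0,1]$. The function $R_0$ is nonnegative and nonincreasing, and it vanishes for $m\ge c_a(0)$.

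We have $u\chi-R=\chi(u-W_b)+(1-\chi)(-R_0)$. The functions $u-W_b$ and $-R_0$ are nondecreasing, and the first is the larger because $u\ge s$. The weight $\chi$ is also nondecreasing. So $Q_u$ is a valid adversary utility, and $Q_u\ge-R_0$.

On every curve,
$$Q_{\mathsf{DC}}\le R+\epsilon.\tag{8}$$
Indeed, $Q_{\mathsf{DC}}(m,\alpha)\le W_b(m)$ always. If $\chi<1$, then $0\le m-c_a(\alpha)<\delta_1$. For small $\delta_1$, this gives $Q_{\mathsf{DC}}(m,\alpha)\le W_a(c_a(\alpha))\le R_0(m)+\epsilon$.

Next we show
$$\mathsf{OPT}(Q_u,1)\ge u-\epsilon.\tag{9}$$
On the curve of $a$ we have $\chi=0$, so $v(a)\le\epsilon$. Choose $\eta>a$ with $F_\eta(1)\ge1-\epsilon$. Take $\delta_1$ small enough that $\chi=1$ at $(c_\eta(1),1)$, at $(c_b(0),0)$ and at $(m_z,\alpha_z)$. At these three points $Q_u\ge u-Q_{\mathsf{DC}}$.

Some mixture of the first two points has mean DC utility $u-\epsilon$. Its mean adversary utility is at least $\epsilon\ge v(a)$. Both points have $\alpha\in\{0,1\}$, so Lemma 3 gives $\bar{\mathsf U}(Q_u)\ge u-\epsilon$ without (C). Part 2 of Lemma 5 gives (9).

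*Step 2: low regret limits the adversary's payoff.* Let $r_T(u)$ be the optimal expected average payoff of $(Q_u,1)$ against $\pi_T$. It is a maximum of affine functions of $u$ with slopes in $[0,1]$, so it is convex and Lipschitz.

Let $\bar\chi$ be the expected average of $\chi$ under a best response. Then $\bar\chi=r_T'(u)$ at every interior point where the derivative exists. By (8),
$$J(\pi_T;Q_u,1)\le u\bar\chi-r_T(u)+2\epsilon.$$
Put $\rho=\rho_1+4\epsilon$. Achievability and (9) give
$$\limsup r_T(1)\le\rho,\qquad \liminf\big(ur_T'(u)-r_T(u)\big)\ge u-\rho\quad\text{for a.e. }u.$$
The derivatives of $r_T(u)/u$ are uniformly bounded on $[u_0,1]$. By Fatou's lemma,
$$\liminf\Big(r_T(1)-\frac{r_T(u_0)}{u_0}\Big)\ge\int_{u_0}^1\frac{u-\rho}{u^2}\,du=\ln\frac1{u_0}-\frac{\rho}{u_0}+\rho.$$
Therefore
$$\limsup r_T(u_0)\le\rho_1+4\epsilon-u_0\ln(1/u_0).\tag{10}$$

*Step 3: imitation secures a payoff.* Always playing $\alpha=0$ shows that $r_T(u_0)\ge0$.

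The adversary may also use the strategy of Lemma 6. For small $\delta$, continuity and monotonicity give $Q_{u_0}\ge u_0-z-\epsilon$ at high points. They also give $Q_{u_0}\ge-R_0\ge-\epsilon$ when $m\ge c_a(0)-\delta$. Hence $r_T(u_0)\ge \xi_T(u_0-z)-\epsilon$.

Combining both bounds with (10) and letting $\epsilon\to0$ gives
$$\rho_1\ge u_0\ln\frac1{u_0}+\Big(1-\frac{\rho_0}z\Big)_+(u_0-z).$$
Optimizing over $z$ as in (5), and then over $u_0$, yields $\rho_1\ge\Phi_s(\rho_0)$. ∎

*Proof of Theorem 2.* Fix $z\in(0,1)$ and $\epsilon'\in(0,1-z)$, and apply Lemma 6 with $\epsilon'$. Let
$$Q^+(m,\alpha)=G(m+\delta,\alpha+\delta)+\tau(\alpha+\tau m).$$
The first term equals $1$ at high points. It is positive only if $m>m_z-2\delta$ and $\alpha>\alpha_z-2\delta$. For small $\delta$, this region misses the curve of $a$, and the DC earns at most $z+\epsilon'$ in any round played in it.

At threshold $a$, the myopic response therefore maximizes $\alpha+\tau m$. So $\mathsf U(a)\ge1-\epsilon'$ for small $\tau$.

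Against $\pi_T$, the strategy of Lemma 6 earns $Q^+$ at least $\xi_T$ on average. For small $\tau$, a patient best response must then spend an expected fraction at least $\xi_T-\epsilon'$ of rounds in the region above. By (2),
$$J(\pi_T;Q^+,1)\le1-(\xi_T-\epsilon')(1-z-\epsilon').$$
Choose $z$ near $\sqrt{\rho_0}$, and then $\epsilon'$ small. ∎

### E. Proof of Corollary 1

For $u>\rho$, the inequality $(\sqrt u-\sqrt\rho)_+^2+u\ln(1/u)\le\rho$ is equivalent to $\kappa(u)\le\rho$. For $u\le\rho$, it follows from $\kappa(u)\le\rho$, because $u\ln(1/u)\le\kappa(u)$.

The function $\kappa$ increases up to $\kappa(1/e)=1/e$ and then decreases to $\kappa(1)=1/4$. Its maximum on $[s,1]$ is at $\hat s=\max\{s,1/e\}$. So $\rho=\kappa(\hat s)$ satisfies $\rho\ge\Phi_s(\rho)$. Any smaller $\rho$ is below $\hat s$ and violates the inequality at $u=\hat s$. ∎

### F. Proof of Theorem 3

Condition on $P$. Then $p>0$ and $P-2\lambda<p\le P-\lambda$. The key step is that planning ahead can only raise the acceptance probability.

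**Lemma 7.** Under Algorithm 2, every best response plays $\alpha\ge\alpha(\eta)$ in every round with threshold $\eta$.

*Proof.* The state is $(i,S)$, where $i$ is the position in the list of thresholds. The final use of $a$ is an absorbing last position with $S=0$. Rank $(i,S)$ above $(i',S')$ if $i<i'$, or if $i=i'$ and $S\ge S'$. Higher states have weakly larger thresholds.

The next state is nondecreasing in $\bar X$. It is also nondecreasing in the current state. Within one position this is clear. Across positions it holds because the successor of $(i,S)$ lies between $(i+1,0)$ and $(i,0)$.

By backward induction, the adversary's value is nondecreasing in the state. Its expected continuation value is therefore nondecreasing in $\alpha$. Any $\alpha<\alpha(\eta)$ has strictly smaller current payoff than $\alpha(\eta)$ and no larger continuation value, so it is not optimal. ∎

Let $N$ be the number of rounds played in step 3. By (2), each retained threshold has $F_\eta(\beta_\eta)=p$. By convexity, there is $d_\eta\in[0,\ell]$ with
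$$F_\eta(\alpha)\ge p+d_\eta(\alpha-\beta_\eta)\quad\text{for all }\alpha.$$
On every path, the sum of $\bar X-\beta_\eta$ over the rounds at one position is at least $-B-1$. Taking expectations and using $F_a\ge0$, the DC's expected total is at least
$$p\,\mathbb EN-n\ell(B+1).\tag{11}$$

Let $\eta$ maximize $\mathsf U$ over the grid, and suppose $P\le\mathsf U(\eta)$. Then $\eta$ is retained. Since $F_\eta(\alpha(\eta))\ge p+\lambda$, we have $\alpha(\eta)\ge\beta_\eta+\zeta$, where $\zeta=\lambda/\ell$.

The algorithm leaves $\eta$ only if some run of consecutive rounds at $\eta$ has $\sum(\bar X-\beta_\eta)<-B$. Fix the starting round of such a run. By Lemma 7 and Hoeffding's lemma [15], the process $\exp(-8\zeta\sum(\bar X-\beta_\eta))$, stopped on leaving $\eta$, is a supermartingale. So the sum ever falls below $-B$ with probability at most $e^{-8\zeta B}=T^{-2}$.

A union bound over starting rounds shows that $\eta$ is left with probability at most $1/T$. Hence $\mathbb EN\ge T-1$.

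Finally, average (11) over $P$. Since $\mathbb E[P\,\mathbf 1\{P\le\mathsf U(\eta)\}]=(\mathsf U(\eta)-1/e)_+$ and $p>P-2\lambda$, we obtain
$$J\ge\mathsf U(\eta)-\frac1e-2\lambda-\frac{1+n\ell(B+1)}T.\qquad∎$$
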